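# Pathwise Information-Theoretic Generalization Bounds for Sequential Decision Making with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential conditional mutual information (SCMI) extends supersample generalization bounds to adaptively collected data. However, the SCMI bounds of Futami and Fujisawa hold only in expectation and only for bounded losses. We remove both restrictions. We introduce a pathwise SCMI and prove that it controls the realized generalization gap with high probability, at all times simultaneously, for arbitrary real losses and for predictors that may be chosen in hindsight. The bound has no scale parameter. Its population version needs only a first moment and adapts to every finite moment of order $p\in(1,2]$. A lower bound for each profile of loss magnitudes shows that the shape of the bound and its leading constants are optimal, including a logarithmic price for adaptive scales. We give applications to online learning, active learning, and contextual bandits.

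## 1 Introduction

Information-theoretic generalization bounds [22, 27] relate overfitting to the dependence between a learner's output and its data. The conditional mutual information (CMI) framework [24] pairs each training observation with a ghost observation and measures how well the output identifies which of the two was used. Futami and Fujisawa [7] carried this construction over to sequential decision making. They bound the expected train–holdout gap by a sum of roundwise CMI terms, called sequential CMI (SCMI).

Their bounds concern expectations of bounded losses, and they leave high-probability guarantees and heavy-tailed losses open. Both questions matter for adaptive data, where one usually sees a single trajectory and importance weights can be very large. The available tools do not settle them. Tail bounds based on CMI [8, 11, 12] need a supersample that is independent of the selectors. PAC-Bayes martingale bounds [4, 9, 23] allow adaptivity, but their complexity term can be infinite for deterministic learners.

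Two further obstacles arise. First, when a predictor is chosen in hindsight, every roundwise loss CMI can vanish although the realized gap has magnitude one. Second, the size of a loss can depend on earlier selectors. One therefore cannot condition on the loss magnitudes and then tune an exponential-moment bound, as one does in the batch setting.

We handle the first obstacle with the directed information density $\imath_n$ from the losses to the selectors. For the online learners of [7], its mean is exactly their SCMI. We handle the second with a scale-invariant supermartingale. Write $S_n$ for the cumulative gap and $D_t$ for the loss difference at round $t$. Theorem 2 shows that, with probability $1-\delta$ and for all $n$,
$$
|S_n|\le(1+\eta)\inf_{\lambda>0}\frac{\Lambda_n+\sum_{t\le n}\log\cosh(\lambda D_t)}{\lambda},
\qquad
\Lambda_n=\imath_n+\log\frac{N_n}{\delta}+\text{lower-order terms}.
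$$
Here $\eta>0$ is arbitrarily small, and $N_n\le n$ counts the scales that the losses pass through. No moment assumption is made. Theorem 3 replaces the ghost losses by population risks. Theorem 4 shows that the coefficients of $\imath_n$, $\log N_n$ and $\log(1/\delta)$ are all optimal. The slack $\eta$ is also needed: at $\eta=0$, the price of adaptivity becomes linear in $n$ (Proposition 1).

Section 3.4 compares $\imath_n$ with PAC-Bayes divergences, batch information densities, and the Littlestone dimension. Sections 4 and 5 treat active learning and contextual bandits with no uniform lower bound on the sampling probabilities.

## 2 Preliminaries

Logarithms are natural, $x^t=(x_1,\dots,x_t)$, and $0/0=0$. All random elements take values in standard Borel spaces, and conditional expectations are taken under regular conditional laws.

We recall the setting of [7]. At round $t$, a row $\widetilde Z_t=(Z_{t,0},Z_{t,1})$ is drawn from a kernel $P_t(\cdot\mid H_{t-1})$, where $H_{t-1}$ is the learner history. A fair bit $U_t$ selects the observation $Z_t=Z_{t,U_t}$ and leaves the ghost $Z_t'=Z_{t,1-U_t}$. The state $W_t$ and the extended history $H_t$ are then drawn from a kernel of $(H_{t-1},Z_t)$. Every draw uses fresh randomness. Put $G_{t-1}=(H_{t-1},\widetilde Z_t)$ and $\varepsilon_t=2U_t-1$.

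For a weight $Q_t\in[0,1]$ determined by $H_{t-1}$, let $L_t^+=Q_t\ell(W_t,Z_{t,0})$ and $L_t^-=Q_t\ell(W_t,Z_{t,1})$. The realized gap is
$$
\widehat{\mathrm{Err}}_n=\frac1n\sum_{t=1}^nQ_t\bigl(\ell(W_t,Z_t')-\ell(W_t,Z_t)\bigr)=\frac1n\sum_{t=1}^n\varepsilon_t(L_t^+-L_t^-).
$$

**Theorem 1 (General SCMI bound [7, Theorem 2]).** *If $\ell$ takes values in $[0,1]$ and each row is exchangeable given the history, then*
$$
\bigl|\mathbb E\,\widehat{\mathrm{Err}}_n\bigr|\le\frac2n\sum_{t=1}^n\sqrt{2I(L_t^+;U_t\mid G_{t-1})}. \tag{1}
$$

There is also a Bernstein refinement [7, Theorem 3]. Let $e_{t,u}=Q_t(\ell(W_t,Z_{t,u})-\ell(w^\star,Z_{t,u}))$, and let $\widehat R_n^{\rm ho}$ and $\widehat R_n^{\rm tr}$ be the averages of $e_{t,1-U_t}$ and $e_{t,U_t}$. Suppose that $|e_{t,u}|\le b$ and $n^{-1}\sum_t\mathbb Ee_{t,0}^2\le B\,\mathbb E\widehat R_n^{\rm ho}$. Then, for $0<\lambda<3/b$ such that the first factor below is positive,
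$$
\Bigl(1-\frac{B\lambda}{1-\lambda b/3}\Bigr)\mathbb E\widehat R_n^{\rm ho}\le\mathbb E\widehat R_n^{\rm tr}+\frac2{\lambda n}\sum_{t=1}^nI(e_{t,0};U_t\mid G_{t-1}). \tag{2}
$$

## 3 General Pathwise Sequential Conditional Mutual Information Bounds

Both (1) and (2) bound the mean of a correlation between losses and selectors. We now bound the correlation itself.

### 3.1 Proposed pathwise SCMI setting

Let $D_1,D_2,\dots$ be arbitrary real random variables, which may depend on the whole trajectory, and put
$$
S_n=\sum_{t=1}^n\varepsilon_tD_t.
$$
The main example is
$$
D_t=\ell_t(\widehat W_t,Z_{t,0})-\ell_t(\widehat W_t,Z_{t,1}), \tag{3}
$$
where $\ell_t$ is a real loss that may depend on $H_{t-1}$. The predictor $\widehat W_t$ is either the online state $W_t$ or a terminal output $W$ drawn from a kernel of the final history. In both cases $S_n$ is the cumulative holdout loss minus the cumulative training loss. If the horizon is finite, we set $D_t=0$ afterwards.

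Let $\mathcal F_t$ be generated by everything drawn through round $t$, including ghosts and selectors, and let $\overline{\mathcal G}_{t-1}=\mathcal F_{t-1}\vee\sigma(\widetilde Z_t)$. Let $C_t$ be a random element that determines $D_t$ together with $\overline{\mathcal G}_{t-1}$. Our default is $C_t=D_t$, while $C_t=\widehat W_t$ gives state-based bounds. Define
$$
\mathcal K_{t-1}=\overline{\mathcal G}_{t-1}\vee\sigma(C^t),\qquad m_t=\mathbb E[\varepsilon_t\mid\mathcal K_{t-1}].
$$
In the filtration $(\mathcal K_t)$, the process $D_t$ is predictable and $\varepsilon_t$ is adapted. Let
$$
\phi(\mu)=\tfrac{1+\mu}2\log(1+\mu)+\tfrac{1-\mu}2\log(1-\mu),\qquad\text{so that }\phi(\mu)\ge\mu^2/2.
$$
The *pathwise SCMI* and the *local information* are
$$
\imath_n=\sum_{t=1}^n\log(1+\varepsilon_tm_t),\qquad j_t=\phi(m_t).
$$
Thus $\imath_n$ is the log-wealth of a gambler who bets optimally on each selector after seeing $C^t$. This is the usual gambling interpretation of directed information [18, 21].

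**Lemma 1.** *We have $\mathbb E\,\imath_n=\sum_{t\le n}\mathbb Ej_t$ and $\mathbb Ej_t=I(C^t;U_t\mid\overline{\mathcal G}_{t-1})$. If every $C_t$ is a function of $(G_{t-1},W_t)$, then $\mathbb Ej_t=I(C_t;U_t\mid G_{t-1})$. If every $C_t$ equals the terminal output $W$, then $\mathbb Ej_t=I(W;U_t\mid G_{t-1})$ up to the horizon.*

### 3.2 Generalization bounds under pathwise SCMI

For a profile $a\in[0,\infty)^n$ and a budget $\Lambda>0$, define
$$
\Phi(a,\Lambda)=\max\Bigl\{\sum_ta_t\mu_t:\ \mu\in[0,1]^n,\ \sum_t\phi(\mu_t)\le\Lambda\Bigr\}
=\inf_{\lambda>0}\frac{\Lambda+\sum_t\log\cosh(\lambda a_t)}\lambda. \tag{4}
$$
The equality is checked in Appendix A.1. This is the largest expected gap that information $\Lambda$ can produce when $|D_t|=a_t$. Up to constants, it is the interpolation functional that governs Rademacher tails [19]. For $p\in(1,2]$ and $q=p/(p-1)$, Hölder's inequality gives
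$$
\Phi(a,\Lambda)\le\|a\|_p\,(c_q\Lambda)^{1/q},\qquad c_q=\sup_{0<\mu\le1}\frac{\mu^q}{\phi(\mu)}\le c_2=2. \tag{5}
$$

We measure the number of scales in a profile by
$$
N(a)=\sum_{t=1}^n\frac{a_t^2}{a_1^2+\dots+a_t^2}\le n.
$$
A nonincreasing profile has $N(a)\le1+\log n$. An exchangeable random profile has $\mathbb EN(a)\le1+\log n$, whatever its tails.

Finally, fix $\eta\in(0,1]$ and set
$$
\psi(x)=x+\log(2+2x),\qquad
\Gamma(N,\delta)=\log(e+N)+2\log\log(e+N)+\log\frac{2\log(e/\eta)}\delta .
$$

**Theorem 2 (Pathwise SCMI bound).** *Let $a_t=|D_t|$, or more generally let $a_t\ge|D_t|$ be $\mathcal K_{t-1}$-measurable. Put $N_n=N(a^n)$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge1$, the quantity $\imath_n+\Gamma(N_n,\delta)$ is nonnegative and*
$$
|S_n|\le(1+\eta)\,\Phi\Bigl(a^n,\ \psi\bigl(\imath_n+\Gamma(N_n,\delta)\bigr)\Bigr). \tag{6}
$$
*Also, with probability at least $1-\delta$, for all $n\ge1$,*
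$$
|S_n|\le\sum_{t=1}^n|D_t|\sqrt{2j_t}+2(1+\eta)\,\Phi\Bigl(a^n,\ \psi\bigl(\Gamma(N_n,\delta)\bigr)\Bigr). \tag{7}
$$

The theorem assumes no boundedness, integrability, or row exchangeability. By (5), the single event in (6) gives
$$
|S_n|\le(1+\eta)\,\|a^n\|_p\,\Bigl(c_q\,\psi\bigl(\imath_n+\Gamma(N_n,\delta)\bigr)\Bigr)^{1/q}
\qquad\text{for all }n\text{ and all }p\in(1,2]. \tag{8}
$$
We next state the high-probability forms of (1) and (2).

**Corollary 1 (Slow-rate and Bernstein-type bounds).**

*(i) Under the assumptions of Theorem 1, let $j_t^\pm$ be the local information of $L_t^\pm$ and take $\eta=1$. Then $\mathbb Ej_t^\pm=I(L_t^+;U_t\mid G_{t-1})$. With probability at least $1-\delta$, for all $n$,*
$$
|\widehat{\mathrm{Err}}_n|\le\frac1{2n}\sum_{t=1}^n\Bigl(\sqrt{2j_t^+}+\sqrt{2j_t^-}\Bigr)+4\sqrt{\frac{2\psi(\Gamma(1+\log n,\delta/2))}n}.
$$

*(ii) For an arbitrary real loss, let $\Lambda_{n,u}=\psi(\imath_n+\Gamma(N_n,\delta/2))$ be computed from $D_t=e_{t,u}$. Let $\widehat V_n=\frac1{2n}\sum_{t\le n}(e_{t,0}^2+e_{t,1}^2)$. With probability at least $1-\delta$, for all $n$ and all $\lambda>0$,*
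$$
\widehat R_n^{\rm ho}\le\widehat R_n^{\rm tr}+(1+\eta)\Bigl(\lambda\widehat V_n+\frac{\Lambda_{n,0}+\Lambda_{n,1}}{\lambda n}\Bigr).
$$

In (i), the mean of the first term is at most half the right-hand side of (1). The second term has order $\sqrt{(\log\log 3n+\log(1/\delta))/n}$. On paths where $\widehat V_n\le B\widehat R_n^{\rm ho}$, part (ii) has the form (2), with no range parameter $b$ and with $\lambda$ chosen after seeing the data.

We can also average out the ghosts. For a sigma-field $\mathcal A$, write $\overline X=\mathbb E[X\mid\mathcal A]$.

**Theorem 3 (Population bound).** *In the setting of Theorem 2, let $\mathcal A$ be any sigma-field such that $\overline{a_t}<\infty$ almost surely for every $t$. Put $\Lambda_n=\psi\bigl(\overline\imath_n+\Gamma(\overline N_n,\delta)+1\bigr)$. With probability at least $1-\delta$, for all $n\ge1$ and $p\in(1,2]$,*
$$
|\overline S_n|\le(1+\eta)\inf_{\lambda>0}\frac{\Lambda_n+\sum_{t\le n}\overline{\log\cosh(\lambda a_t)}}\lambda
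\le(1+\eta)\Bigl(\sum_{t=1}^n\overline{a_t^p}\Bigr)^{1/p}(c_q\Lambda_n)^{1/q}. \tag{9}
$$

**Population risk.** Suppose that, given $H_{t-1}$, the two entries of row $t$ are i.i.d. with law $P_t^0(\cdot\mid H_{t-1})$. Let $\mathcal A$ be generated by the histories, the selected observations, and the predictors. After $Z_t$ is selected, none of these variables is generated using $Z_t'$. Hence $Z_t'$ still has law $P_t^0(\cdot\mid H_{t-1})$ given $\mathcal A$, and for (3),
$$
\overline S_n=\sum_{t=1}^n\Bigl(\int\ell_t(\widehat W_t,z)\,P_t^0(dz\mid H_{t-1})-\ell_t(\widehat W_t,Z_t)\Bigr). \tag{10}
$$
With $a_t=|D_t|$, the first bound in (9) is finite whenever these population losses are integrable. If the average of $\overline{a_t^p}$ is bounded, the average gap is $O((\Lambda_n/n)^{1-1/p})$. Neither $p$ nor the size of the moment needs to be known.

### 3.3 Optimality of the bounds

The following lower bound uses i.i.d. observations, a binary loss, an online learner, and $D_t=L_t^+-L_t^-$. It therefore lies within the assumptions of Theorem 1.

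**Theorem 4 (Lower bound for every profile).** *For each $\gamma\in(0,1)$ there is $\Lambda_0$ with the following property. Let $a\in(0,\infty)^M$, $k\in\mathbb N$, $s\ge0$ and $\delta\in(0,1-\gamma]$ satisfy*
$$
\Lambda:=s+\log k+\log(1/\delta)\ge\Lambda_0.
$$
*Then there is an instance with $n=kM$ rounds in which $\imath_n\le s$ and $N(|D^n|)\le kN(a)$ almost surely, and with probability at least $\delta$,*
$$
S_n\ge(1-\gamma)\,\Phi(|D^n|,\Lambda).
$$
*On this event, $|D^n|$ consists of a multiple of $a$ and other entries whose total relative size can be made arbitrarily small. For $k=1$, it is always a multiple of $a$.*

For this instance, the budget in (6) is at most $\Lambda+O(\log\Lambda+\log N(a))$ when $\eta$ is fixed. The two bounds thus agree to first order, up to the factor $1+\eta$, whenever $\log N(a)=o(\Lambda)$. For a nonincreasing profile, this requires only $\log\log(3M)=o(\Lambda)$.

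In particular, fix $\mu\in(0,1]$ and take $a=(1,\dots,1)$ with $M=\lfloor\Lambda/\phi(\mu)\rfloor$. Then $\log n=\log k+O(\log\Lambda)$ and
$$
\frac{\Phi(a,\Lambda)}{\|a\|_p}\ge\mu M^{1/q}=(1-o(1))\Bigl(\frac{\mu^q}{\phi(\mu)}\Lambda\Bigr)^{1/q}.
$$
So $c_q$ is the optimal constant in (8) for every $p$. Any one of the three terms of $\Lambda$ may dominate, so none of their coefficients can be lowered. The instance has $\overline S_n=S_n$, and these conclusions apply to Theorem 3 as well.

Two other features of Theorem 2 are also necessary.

**Proposition 1.**

*(i) For every $n$, there is an instance satisfying the assumptions of Theorem 1 with $\imath_n=0$ such that, whenever $0\le\eta\le4^{-2^n}/10$,*
$$
\Pr\bigl(S_n>(1+\eta)\Phi(|D^n|,n/11)\bigr)\ge1/2.
$$

*(ii) For every $n$, there are i.i.d. data, a binary loss, and a terminal output $W$ such that $|S_n|=n$ almost surely, although*
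$$
I\bigl(\ell(W,Z_{t,0}),\ell(W,Z_{t,1});U_t\mid G_{t-1}\bigr)=0\qquad\text{for all }t\le n.
$$

Part (i) rules out $\eta=0$. At its largest value of $\eta$, we have $\log\log(1/\eta)=\Theta(n)$, so the doubly logarithmic term in $\Gamma$ has the right order. Part (ii), in the spirit of [10], explains why $\mathcal K_{t-1}$ retains the earlier losses.

### 3.4 Application: Online learning and sequential complexity

A single comparison relates pathwise SCMI to the usual complexity measures.

**Proposition 2.** *Fix $n$. Let $\Xi$ and $\Theta$ be random elements such that, for every $t\le n$, the selector $U_t$ is fair given $\overline{\mathcal G}_{t-1}\vee\sigma(\Xi)$, and $C_t$ is $\overline{\mathcal G}_{t-1}\vee\sigma(\Xi,\Theta)$-measurable. Let $\rho$ be the law of $\Theta$ given $\mathcal F_n\vee\sigma(\Xi)$. Let $\nu$ be a probability kernel of $\Xi$ with $\rho\ll\nu$ almost surely. Then*
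$$
\mathbb E\exp\Bigl(\imath_n-\log\frac{d\rho}{d\nu}(\Theta)\Bigr)\le1.
$$

**PAC-Bayes and batch CMI.** By Markov's inequality, $\imath_n\le\log\frac{d\rho}{d\nu}(\Theta)+\log(1/\delta)$ with probability at least $1-\delta$. With $\Xi$ constant and $\Theta=W$, this compares $\imath_n$ with the single-draw PAC-Bayes complexity for any prior. With $\Xi$ equal to a batch supersample, it compares $\imath_n$ with the conditional information densities of [11, 12].

There is no reverse comparison, even for i.i.d. data. Take uniform observations on $[0,1]$, the output $W=\sum_{t\le n}Z_t\bmod1$, the loss $\ell(w,z)=wz$, and $C_t=W$. For $t<n$, the output is independent of $\mathcal F_t$, so $m_t=0$ and $\imath_n\le\log2$. Given the supersample, however, $D_1$ determines $W$, which almost surely determines $U^n$. The batch information densities of the output, the loss vector, and the loss differences therefore all equal $n\log2$. Moreover, $\mathrm{KL}(\delta_W\|\nu)=\infty$ almost surely for every fixed prior $\nu$.

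**Littlestone dimension.** Let $\ell_t(w,z)=v_t(H_{t-1},z)f_w(z)$, with arbitrary real weights $v_t$ and a countable binary class $\{f_w\}$ of Littlestone dimension $d$, where $1\le d\le2n$. By [1], there are at most $\sum_{i\le d}\binom{2n}i$ deterministic experts with two properties. Each expert labels a point using only that point and the earlier ones. On every sequence of length $2n$, each $f_w$ agrees with some expert.

Apply this to $Z_{1,0},Z_{1,1},\dots,Z_{n,0},Z_{n,1}$. Let $\Theta$ index an expert that agrees with $f_W$, and let $\nu$ be uniform. Proposition 2 gives
$$
\mathbb E\,e^{\imath_n}\le(2en/d)^d
$$
for every terminal output and every adaptive process. This is an exponential-moment counterpart of the pattern bound in [7].

## 4 Application: Streaming active learning without a minimum query probability

Consider importance-weighted active learning [2] from i.i.d. pairs $(X_t,Y_t)\sim P$. The learner queries the label at round $t$ with probability $\pi_t(X_t)>0$, where $\pi_t$ may depend on the history. In this section $Q_t$ is the query indicator. The output $W$ belongs to a countable binary class of VC dimension $d$, with $1\le d\le2n$. Let $R(w)=P(w(X)\ne Y)$ and define
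$$
\widehat\ell_t=\frac{Q_t\mathbf 1\{W(X_t)\ne Y_t\}}{\pi_t(X_t)},\qquad
V_p=\frac1n\sum_{t=1}^n\Bigl(\widehat\ell_t^{\,p}+\int\frac{\mathbf 1\{W(x)\ne y\}}{\pi_t(x)^{p-1}}\,P(dx,dy)\Bigr).
$$

**Corollary 2.** *There is a universal constant $C$ such that, with probability at least $1-\delta$, for all $p\in(1,2]$,*
$$
\Bigl|R(W)-\frac1n\sum_{t=1}^n\widehat\ell_t\Bigr|\le C\,V_p^{1/p}\Bigl(\frac{d\log(2en/d)+\log(1/\delta)}n\Bigr)^{1-1/p}.
$$

The corresponding result [7, Theorem 4] is an expectation bound proportional to $1/p_{\min}$, where $p_{\min}$ is a uniform lower bound on the query probabilities. Here these probabilities enter only through an average over the mistakes of $W$. For i.i.d. data with fixed unbounded weights, see [5].

## 5 Application: Contextual bandits with heavy-tailed rewards

Let the contexts $X_t\sim P_X$ be i.i.d., and draw each action $A_t$ from a history-dependent policy $\pi_t(\cdot\mid X_t)$ with full support on a finite set. The reward $R_t$ is drawn from a fixed kernel of $(X_t,A_t)$. Put $\tau_p=\sup_{x,a}\mathbb E[|R|^p\mid x,a]$ and assume $\tau_1<\infty$.

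After $n$ rounds, a policy $W$ is chosen from a countable class of deterministic policies that realizes at most $\Pi$ patterns on any $2n$ contexts. Let $v(W)$ be its expected reward, and define
$$
\widehat r_t=\frac{\mathbf 1\{A_t=W(X_t)\}R_t}{\pi_t(A_t\mid X_t)},\qquad
V_p=\frac1n\sum_{t=1}^n\Bigl(|\widehat r_t|^p+\tau_p\int\frac{P_X(dx)}{\pi_t(W(x)\mid x)^{p-1}}\Bigr).
$$

**Corollary 3.** *There is a universal constant $C$ such that, with probability at least $1-\delta$, for all $p\in(1,2]$,*
$$
\Bigl|v(W)-\frac1n\sum_{t=1}^n\widehat r_t\Bigr|\le C\,V_p^{1/p}\Bigl(\frac{\log(en\Pi/\delta)}n\Bigr)^{1-1/p}.
$$

Jin et al. [14] prove self-normalized bounds of this kind for rewards in $[0,1]$. Corollary 3 allows infinite variance and places no restriction on how fast the propensities decay.

## 6 Related Work

The closest work is [7], from which we take the sequential supersample and the choice of applications. The signed-correlation viewpoint goes back to [24, 25]. In the batch setting, expectation bounds with sharper constants or unbounded losses appear in [17, 24, 25, 26], and tail bounds appear in [8, 11, 12]. Our change of measure follows Hellström and Durisi [11], with a directed information density in place of theirs.

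PAC-Bayes bounds for martingales were developed in [23] and extended to unbounded losses and time-uniform guarantees in [4, 9]. Bounding $\log\cosh u$ by $u^2/2$ in (9) produces the variance term of Haddouche and Guedj [9], namely the sum of the realized and predictable quadratic variations. Their inequality uses a fixed $\lambda$, second moments, and a KL divergence. It holds for all posteriors at once, whereas ours concerns a given learner.

Classical self-normalized inequalities [6, 13] contain a reference scale. Chen, Qian, Rakhlin and Zhivotovskiy [3] recently removed it for dyadic martingales, which correspond to $\imath_n=0$. They prove $\mathbb E\exp(S_n^2/(4\|D^n\|_2^2))\le n\sqrt e$ and show that the order $\log n$ is necessary. Their estimate gives $S_n^2/\|D^n\|_2^2\le4\log(n/\delta)+2$ with probability $1-\delta$. In this special case, Theorems 2 and 4 lower the leading constant from $4$ to its optimal value $2$, replace $n$ by $N_n$, and cover all times and all $p\in(1,2]$.

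Our proof builds on the improper mixture $d\lambda/\lambda$ of Koolen and van Erven [16]. We compensate for its drift with the weight used by Koolen, Pérez-Ortiz and Lardy [15]. Both papers damp the mixture at a fixed scale. We instead inflate the cumulant by the factor $1+\eta$, which preserves scale invariance and bounds the drift by a multiple of $N_n$. The passage to Theorem 3 uses Panchenko's averaging argument [20].

## 7 Conclusion and Limitations

We obtained high-probability SCMI bounds for unbounded losses and identified the first-order cost of information, confidence, and adaptive scales. Several limitations remain. Like SCMI itself, $\imath_n$ is generally not observable and must be bounded, for example through Proposition 2. Our lower bounds concern the default choice $C_t=D_t$ and do not determine lower-order terms. The bandit result concerns policy evaluation, and we do not claim a new regret rate.

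---

**Appendix organization.** Appendix A proves the upper bounds. Appendix B proves Theorem 4 and Proposition 1. Appendix C proves Proposition 2 and Corollaries 2 and 3.

## A Proofs for the general pathwise SCMI framework

### A.1 Proofs of Lemma 1 and Eq. (4)

*Proof of Lemma 1.* Given $\mathcal K_{t-1}$, the sign $\varepsilon_t$ equals $\pm1$ with probabilities $(1\pm m_t)/2$. Hence $\log(1+\varepsilon_tm_t)$ is integrable, with conditional mean $\phi(m_t)$. This is $\log2$ minus the entropy of the conditional law of $U_t$. Since $U_t$ is fair given $\overline{\mathcal G}_{t-1}$, taking expectations proves the first two identities.

In both special cases, $\mathcal K_{t-1}=\mathcal F_{t-1}\vee\sigma(\widetilde Z_t,C_t)$. By fresh randomness, $(\widetilde Z_t,C_t,U_t)$ is independent of $\mathcal F_{t-1}$ given $H_{t-1}$. Therefore $m_t=\mathbb E[\varepsilon_t\mid G_{t-1},C_t]$, and the same entropy calculation applies. ∎

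*Proof of Eq. (4).* For $u\ge0$ and $\mu\in[0,1]$, the Gibbs variational formula for a fair sign gives
$$
u\mu\le\phi(\mu)+\log\cosh u,\qquad\text{with equality at }\mu=\tanh u. \tag{11}
$$
Thus the maximum in (4) is at most the infimum. Suppose that $a$ has $r$ nonzero entries. If $\Lambda<r\log2$, choose $\lambda$ with $\sum_t\phi(\tanh\lambda a_t)=\Lambda$. Then $\mu_t=\tanh\lambda a_t$ gives equality. Otherwise the maximum is $\|a\|_1$, which is also the limit of the quotient as $\lambda\to\infty$. ∎

### A.2 A scale-invariant supermartingale

Write $\omega=\log(e/\eta)\ge1$ and $h(N)=\log(e+N)+2\log\log(e+N)$, so that $\Gamma(N,\delta)=h(N)+\log(2\omega/\delta)$.

**Lemma 2.** *Let $a_t\ge0$ be predictable and let $\xi_t,g_t$ be adapted to a filtration $(\mathcal K_t)$, with $|\xi_t|\le a_t$. Suppose that, almost surely,*
$$
\mathbb E\bigl[e^{-g_t}f(\xi_t)\mid\mathcal K_{t-1}\bigr]\le\frac{f(a_t)+f(-a_t)}2\qquad\text{for every convex }f:\mathbb R\to[0,\infty). \tag{12}
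$$
*Put $s_n=\sum_{t\le n}\xi_t$, $N_n=N(a^n)$, $T_n(\lambda)=\sum_{t\le n}\log\cosh(\lambda a_t)$, and*
$$
y_n=\sup_{\lambda\ge0}\bigl\{\lambda|s_n|-(1+\eta)T_n(\lambda)\bigr\}.
$$
*There is a random variable $\zeta\ge0$ with $\Pr(\zeta>r)\le e^{-r}$ for all $r\ge0$ such that, almost surely for all $n$,*
$$
y_n\le\psi\Bigl(\sum_{t\le n}g_t+h(N_n)+\log(2\omega)+\zeta\Bigr), \tag{13}
$$
*and the argument of $\psi$ is nonnegative.*

*Proof.* Define $\Psi_0=0$ and
$$
\Psi_n=\int_0^\infty(\cosh\lambda s_n-1)\,e^{-(1+\eta)T_n(\lambda)}\,\frac{d\lambda}\lambda .
$$

**Step 1: the drift of $\Psi_n$.** Apply (12) with $f(x)=\cosh\lambda(s_{n-1}+x)-1$. Its right-hand side is
$$
\cosh\lambda s_{n-1}\cosh\lambda a_n-1=(\cosh\lambda s_{n-1}-1)\cosh\lambda a_n+(\cosh\lambda a_n-1).
$$
The function $T_n$ is predictable, and $\cosh(\lambda a_n)e^{-(1+\eta)T_n(\lambda)}\le e^{-(1+\eta)T_{n-1}(\lambda)}$. Tonelli's theorem gives
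$$
\mathbb E[e^{-g_n}\Psi_n\mid\mathcal K_{n-1}]\le\Psi_{n-1}+\int_0^\infty(\cosh\lambda a_n-1)\,e^{-(1+\eta)T_n(\lambda)}\,\frac{d\lambda}\lambda .
$$
The integral vanishes if $a_n=0$. Otherwise let $v=\|a^n\|_2$. Comparing power series gives $\cosh\lambda a_n-1\le(a_n^2/v^2)(\cosh\lambda v-1)$.

The function $x\mapsto\log\cosh\sqrt x$ vanishes at zero and has the decreasing derivative $\tanh(\sqrt x)/(2\sqrt x)$. It is therefore subadditive, so $T_n(\lambda)\ge\log\cosh\lambda v$. Substituting $u=\lambda v$ bounds the integral by
$$
\frac{a_n^2}{v^2}\int_0^\infty(1-\operatorname{sech}u)(\operatorname{sech}u)^\eta\,\frac{du}u .
$$
We have $(1-\operatorname{sech}u)(\operatorname{sech}u)^\eta\le\min\{u^2/2,\,1,\,2e^{-\eta u}\}$. Use these three bounds on $[0,1]$, $[1,1/\eta]$ and $[1/\eta,\infty)$, respectively. The last integral is then at most $1/4+\log(1/\eta)+2/e\le\omega$. Hence
$$
\mathbb E[e^{-g_n}\Psi_n\mid\mathcal K_{n-1}]\le\Psi_{n-1}+\omega(N_n-N_{n-1}). \tag{14}
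$$

**Step 2: compensation.** The function $w=e^{-h}$ is decreasing, and $\int_N^\infty w=1/\log(e+N)\ge w(N)$. With $N_0=0$, set
$$
E_n=e^{-\sum_{t\le n}g_t}\Bigl(\frac{w(N_n)\Psi_n}\omega+\int_{N_n}^\infty w\Bigr),\qquad E_0=1.
$$
The process $N_n$ is predictable and nondecreasing. Taking $f\equiv1$ in (12) gives $\mathbb E[e^{-g_n}\mid\mathcal K_{n-1}]\le1$. Together with (14), this yields
$$
\mathbb E[E_n\mid\mathcal K_{n-1}]\le e^{-\sum_{t<n}g_t}\Bigl(\frac{w(N_n)\Psi_{n-1}}\omega+w(N_n)(N_n-N_{n-1})+\int_{N_n}^\infty w\Bigr)\le E_{n-1}.
$$
So $E_n$ is a nonnegative supermartingale. By Ville's inequality, $\zeta=\log\sup_{n\ge0}E_n$ has the required tail. Since $\int_N^\infty w\ge w(N)/\omega$,
$$
\log(1+\Psi_n)\le\sum_{t\le n}g_t+h(N_n)+\log\omega+\zeta. \tag{15}
$$

**Step 3: from the integral to the supremum.** Suppose that $y=y_n>0$. The function $F(\lambda)=\lambda|s_n|-(1+\eta)T_n(\lambda)$ is concave, with $F(0)=0$. It tends to $-\infty$ because $0<|s_n|\le\|a^n\|_1$ and $T_n(\lambda)\ge\lambda\|a^n\|_1-n\log2$.

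Let $\lambda_*$ be a maximizer. For $\theta\in[0,1]$, we have $\theta\lambda_*|s_n|\ge F(\theta\lambda_*)\ge\theta y$. Using $\cosh z-1=\frac12e^z(1-e^{-z})^2$, we get
$$
\Psi_n\ge\int_0^1\frac12e^{F(\theta\lambda_*)}\bigl(1-e^{-\theta\lambda_*|s_n|}\bigr)^2\,\frac{d\theta}\theta\ge\int_0^1(\cosh\theta y-1)\,d\theta=\frac{\sinh y}y-1.
$$
Since $1-e^{-2y}\ge2y/(1+2y)$, it follows that $1+\Psi_n\ge e^y/(2+2y)$. This also holds when $y=0$. By (15),
$$
0\le y_n-\log(1+y_n)\le x,
$$
where $x$ is the argument of $\psi$ in (13).

Finally, $y-\log(1+y)$ is increasing on $[0,\infty)$. For $x\ge0$, the inequality $\log(2+2x)\le1+x$ gives $\psi(x)-\log(1+\psi(x))\ge x$. Hence $y_n\le\psi(x)$. ∎

### A.3 Proof of Theorem 2

Take $\xi_t=\varepsilon_tD_t$ and $g_t=\log(1+\varepsilon_tm_t)$. For convex $f\ge0$,
$$
\mathbb E[e^{-g_t}f(\xi_t)\mid\mathcal K_{t-1}]=\frac12\sum_{\sigma=\pm1:\ 1+\sigma m_t>0}f(\sigma D_t)\le\frac{f(a_t)+f(-a_t)}2,
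$$
because $f(x)+f(-x)$ is nondecreasing in $|x|$. So Lemma 2 applies.

The event $\{\zeta\le\log(1/\delta)\}$ has probability at least $1-\delta$. On it, for all $n$ and all $\lambda>0$,
$$
\lambda|S_n|\le(1+\eta)T_n(\lambda)+\psi\bigl(\imath_n+\Gamma(N_n,\delta)\bigr).
$$
Dividing by $\lambda$ and using (4) proves (6).

For (7), take $\xi_t=(\varepsilon_t-m_t)D_t/2$ and $g_t=0$. The variable $\xi_t$ is conditionally centered and lies in $[-a_t,a_t]$. A convex function lies below its chord on this interval, so (12) holds. As above, with probability at least $1-\delta$,
$$
|s_n|\le(1+\eta)\,\Phi\bigl(a^n,\psi(\Gamma(N_n,\delta))\bigr)\qquad\text{for all }n.
$$
Now use $S_n=\sum_{t\le n}m_tD_t+2s_n$ and $|m_t|\le\sqrt{2j_t}$. ∎

### A.4 Proof of Corollary 1

For (i), apply (7) to $D_t=L_t^+-\frac12$ and to $D_t=L_t^--\frac12$, each with $a_t=\frac12$ and failure probability $\delta/2$. The difference of the two signed sums is $n\widehat{\mathrm{Err}}_n$. We have $N_n\le1+\log n$ and, by (5), $\Phi(a^n,\Lambda)\le\frac12\sqrt{2n\Lambda}$. Adding the two bounds proves the inequality.

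Lemma 1 gives $\mathbb Ej_t^\pm=I(L_t^\pm;U_t\mid G_{t-1})$. Swapping the entries of row $t$ and flipping $U_t$ preserves the joint law with $(H_{t-1},W_t)$ and exchanges $L_t^+$ with $L_t^-$. The two information terms are therefore equal.

For (ii), apply (6) to $D_t=e_{t,0}$ and to $D_t=e_{t,1}$. Use $\log\cosh u\le u^2/2$ in (4), and add the two bounds. ∎

### A.5 Proof of Theorem 3

Let $\zeta$ and $y_n$ come from the first application of Lemma 2 in Appendix A.3. By Markov's and Jensen's inequalities, for $r\ge0$,
$$
\Pr(\overline\zeta>r+1)\le\mathbb E(\overline\zeta-r)_+\le\mathbb E(\zeta-r)_+\le e^{-r}.
$$
Take $r=\log(1/\delta)$ and work on the event $\{\overline\zeta\le r+1\}$.

Both $\psi$ and $h$ are increasing and concave. Taking conditional expectations in (13) therefore gives $\overline y_n\le\Lambda_n$ for all $n$, and the argument of $\psi$ in $\Lambda_n$ is nonnegative. The inequality $\lambda|S_n|\le(1+\eta)T_n(\lambda)+y_n$ holds pointwise for every $\lambda$. Integrating it under the conditional law given $\mathcal A$ proves the first bound in (9).

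For the second bound, (11) and the definition of $c_q$ give, for $u\ge0$,
$$
\log\cosh u\le\sup_{\mu\ge0}\Bigl(u\mu-\frac{\mu^q}{c_q}\Bigr)=\frac1p\bigl((c_q/q)^{1/q}u\bigr)^p.
$$
Now apply $\inf_{\lambda>0}(\Lambda+\lambda^pA^p/p)/\lambda=A(q\Lambda)^{1/q}$ with $A=(c_q/q)^{1/q}(\sum_t\overline{a_t^p})^{1/p}$. ∎

## B Lower bounds

### B.1 Realizing an arbitrary law of signs

**Lemma 3.** *Let $P$ be a law on $\{-1,1\}^n$, and let $Q_t\in(0,1]$ be a function of the first $t-1$ signs. There is an instance satisfying the assumptions of Theorem 1 in which the learner generates $\sigma^n\sim P$ and, almost surely,*
$$
|D_t|=Q_t,\qquad S_n=\sum_{t=1}^nQ_t\sigma_t,\qquad\imath_n=\log\bigl(2^nP(\sigma^n)\bigr).
$$
*All three quantities are functions of the learner history.*

*Proof.* Let all observations be i.i.d. uniform on $[0,1]$. The learner draws $\sigma_t\sim P(\cdot\mid\sigma^{t-1})$ with private randomness and records $W_t=(Z_t,\sigma_t)$. Define
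$$
\ell\bigl((z',\sigma),z\bigr)=\begin{cases}(1-\sigma)/2,&z=z',\\(1+\sigma)/2,&z\ne z'.\end{cases}
$$
Then $D_t=L_t^+-L_t^-=Q_t\varepsilon_t\sigma_t$ almost surely, which gives the first two identities.

Given $\overline{\mathcal G}_{t-1}$, the sign $\varepsilon_t$ is fair and independent of $\sigma_t$. After also observing $\varepsilon_t\sigma_t=c$, the probability that $\varepsilon_t=x$ is $P(xc\mid\sigma^{t-1})$. Thus $1+\varepsilon_tm_t=2P(\sigma_t\mid\sigma^{t-1})$. Multiplying over $t$ gives the third identity. ∎

### B.2 Proof of Theorem 4

Normalize $\|a\|_1=1$. Put $\beta=\gamma/4$, $\Lambda'=(1-\beta)\Lambda$ and $b=\Phi(a,\Lambda')$. Since $\phi$ is convex and $\phi(0)=0$, scaling $\mu$ in (4) gives $b\ge(1-\beta)\Phi(a,\Lambda)$.

Call a block of $M$ signs *successful* if $\sum_ia_i\sigma_i\ge(1-\beta)b$. The weighted sum of a successful block is at least $(1-\gamma/2)\Phi(a,\Lambda)$.

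**One block.** Let $\pi$ be the probability of success for independent fair signs. We bound $\pi$ from below by exponential tilting. Let $\mu$ be the maximizer for $\Phi(a,\Lambda')$ found in Appendix A.1, and let $P_\mu$ be the law of independent signs with means $\mu_i$. Its KL divergence from the uniform law is at most $\Lambda'$, and under $P_\mu$ the weighted sum has mean $b$.

If $\Lambda'\ge M\log2$, this sum has variance zero. Otherwise $\mu_i=\tanh\lambda a_i$, and equality in (11) gives $\lambda b\ge\Lambda'$. Since $u\operatorname{sech}^2u\le\tanh u$ for $u\ge0$, the variance satisfies
$$
\sum_ia_i^2\operatorname{sech}^2(\lambda a_i)\le\frac b\lambda\le\frac{b^2}{\Lambda'}.
$$
By Chebyshev's inequality, success has $P_\mu$-probability at least $1-1/(\beta^2\Lambda')$. Data processing for the indicator of success now gives
$$
\Bigl(1-\frac1{\beta^2\Lambda'}\Bigr)\log\frac1\pi\le\Lambda'+\log2.
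$$
Hence $\pi\ge e^{-\Lambda}/\gamma$ once $\Lambda\ge\Lambda_0(\gamma)$.

**Several blocks.** Let $x=\delta e^{-s}\le1-\gamma$. Then
$$
k\pi\ge\frac x\gamma\ge\frac x{1-x}\ge-\log(1-x).
$$
Under fair signs, the event $\mathcal S$ that at least one of $k$ consecutive blocks succeeds thus has probability $\alpha\ge1-e^{-k\pi}\ge x$.

Let $P$ spread mass $\min\{1,e^s\alpha\}\ge\delta$ uniformly over $\mathcal S$, and the remaining mass uniformly over its complement. Then $2^nP(\sigma^n)\le e^s$ everywhere. Lemma 3 gives $\imath_n\le s$ for any choice of positive weights.

**The weights.** Fix a small $r\in(0,1)$. Block $i$ uses the weights $r^{k-i}a$ if no earlier block succeeded, and $r^ka$ otherwise. These weights are predictable and lie in $(0,1]$. Each block contributes at most $N(a)$ to $N(|D^n|)$, because earlier blocks only enlarge the denominators.

On $\mathcal S$, let $i$ be the first successful block. After division by $r^{k-i}$, its weights are $a$, and all other weights sum to at most $kr$. Therefore
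$$
\frac{S_n}{r^{k-i}}\ge\Bigl(1-\frac\gamma2\Bigr)\Phi(a,\Lambda)-kr,\qquad
\frac{\Phi(|D^n|,\Lambda)}{r^{k-i}}\le\Phi(a,\Lambda)+kr.
$$
Taking $r$ sufficiently small completes the proof. ∎

### B.3 Proof of Proposition 1

(i) Apply Lemma 3 with uniform $P$, so that $\imath_n=0$. The weights perform a binary search on a logarithmic scale. Put
$$
\theta_t=-\sum_{i<t}\sigma_i2^{n-i}\quad(1\le t\le n+1),\qquad Q_t=4^{\theta_t-2^n}\in(0,1],\qquad\lambda=4^{2^n-\theta_{n+1}}.
$$
Then $u_t=\lambda Q_t$ satisfies $\log_4u_t=\sum_{i=t}^n\sigma_i2^{n-i}$. Hence $4\le u_t\le4^{2^n}$ if $\sigma_t=1$, and $u_t\le1/4$ if $\sigma_t=-1$. The quantity
$$
\sigma_tu_t-\log\cosh u_t=\log(1+\sigma_t\tanh u_t)
$$
exceeds $0.69$ in the first case and $-0.29$ in the second.

With probability at least $1/2$, at least half of the signs are positive. On that event, $\lambda S_n-T_n(\lambda)\ge n/5$. Also, $\eta T_n(\lambda)\le\eta n4^{2^n}\le n/10$. Since $\eta<1/10$,
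$$
S_n\ge\frac{(1+\eta)T_n(\lambda)+n/10}\lambda>(1+\eta)\,\frac{T_n(\lambda)+n/11}\lambda\ge(1+\eta)\,\Phi(|D^n|,n/11).
$$

(ii) Take uniform observations on $[0,1]$ and $W=(Z^n,\sigma)$, where $\sigma$ is an independent fair sign drawn at the end. Let the loss be $(1-\sigma)/2$ on the training points and $(1+\sigma)/2$ elsewhere. Then $S_n=n\sigma$ almost surely. The two losses in row $t$ are $(1\pm\sigma\varepsilon_t)/2$, and $\sigma\varepsilon_t$ is independent of $(U_t,G_{t-1})$. ∎

## C Proofs for the applications

### C.1 Proof of Proposition 2

By the measurability assumption, we can write $m_t=\mu_t(\Theta)$ for a jointly measurable random function $\mu_t$ with values in $[-1,1]$, such that each $\mu_t(\theta)$ is $\overline{\mathcal G}_{t-1}\vee\sigma(\Xi)$-measurable.

For fixed $\theta$, the product $J(\theta)=\prod_{t\le n}(1+\varepsilon_t\mu_t(\theta))$ is nonnegative and $\mathcal F_n\vee\sigma(\Xi)$-measurable. Conditioning successively from round $n$ down to round $1$, fairness of the selectors gives $\mathbb E[J(\theta)\mid\Xi]=1$. Therefore
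$$
\mathbb E\frac{e^{\imath_n}}{(d\rho/d\nu)(\Theta)}=\mathbb E\int_{\{d\rho/d\nu>0\}}J(\theta)\,\nu(d\theta)\le\mathbb E\int\mathbb E[J(\theta)\mid\Xi]\,\nu(d\theta)=1.\qquad∎
$$

### C.2 Proofs of Corollaries 2 and 3

In active learning, an observation consists of a feature, a label, and a uniform query coin. In the bandit problem, it consists of a context, an action, and a reward. In both cases, let each row contain two conditionally independent observations. Use (3) with the importance-weighted loss or reward, and take $a_t=|D_t|$. By (10), $|\overline S_n|/n$ is the left-hand side of the corollary.

Let $\Xi$ be the list of all $2n$ features or contexts. Those in future rows are independent of everything drawn so far, so $U_t$ is fair given $\overline{\mathcal G}_{t-1}\vee\sigma(\Xi)$. Let $\Theta$ be the pattern of $W$ on $\Xi$, and let $\nu$ be uniform on the patterns realized by the class. There are at most $\Pi$ of these, where $\Pi=(2en/d)^d$ in active learning by the Sauer–Shelah lemma.

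Thus $d\rho/d\nu\le\Pi$. Proposition 2 and Jensen's inequality give $\mathbb Ee^{\overline\imath_n}\le\Pi$. Hence $\overline\imath_n\le\log(2\Pi/\delta)$ with probability at least $1-\delta/2$.

Apply Theorem 3 with $\eta=1$ and failure probability $\delta/2$. Since $\overline N_n\le n$, on the intersection of the two events we have $\Lambda_n\le C'\log(en\Pi/\delta)$ for a universal $C'$. The inequality $|x-y|^p\le2(|x|^p+|y|^p)$ and integration over the ghost observation give $\sum_t\overline{|D_t|^p}\le2nV_p$. Since $c_q\le2$, (9) yields
$$
\frac{|\overline S_n|}n\le4\,V_p^{1/p}\Bigl(\frac{\Lambda_n}n\Bigr)^{1/q}\qquad\text{for all }p\in(1,2].
$$
This proves Corollary 3. Corollary 2 follows because $\log(en)\le d\log(2en/d)$ for $1\le d\le2n$. ∎
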